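# Achieving the Asymptotic Capacity of Personalized Sparse Masks at Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse personalized federated learning (SPFL), the problem behind FedSpa, serves $K$ clients with $K$ binary masks of one trained weight vector. We determine how long this vector must be. Suppose that the labels come from a fixed ReLU network with $P$ identifiable personal weights, that each mask keeps a fixed fraction $\rho$ of the global weights, and that the root-mean-square error must be below $2^{-b}$. Allow global models with ReLU and linear units, arbitrary real weights, and a sufficiently large constant depth. As $K,b\to\infty$, the number of weights needed in the worst case is
$$(1+o(1))\,\frac{KPb}{K\,H(\rho)+b},$$
where $H$ is the binary entropy. The lower bound applies to every mask search and every aggregation rule. The matching construction uses the geometry of numbers so that almost every weight can store a real number for some clients while serving as a digit for the others. It needs very large weights, but for wide linear layers and $K=\Theta(b)$ we reach the same size with $(1+o(1))b$-bit weights. We also show that the law can fail at depth $O(K+b)$. The results concern representation and give no training guarantee.

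**Index Terms**—Personalized federated learning, sparse masks, lower bounds, geometry of numbers.

## 1 Introduction

Federated learning trains on data that stay with their owners. When the owners' data differ, one model may fit none of them well. Huang et al. [1] address this with the SPFL problem, in which a server holds weights $\boldsymbol w$ and client $k$ uses the sparse model $\boldsymbol m_k\odot\boldsymbol w$. Their algorithm, FedSpa, trains the weights and searches for the masks at constant sparsity. They name better aggregation and better mask search as future directions.

Two issues must be settled to know how far such improvements can go.

*The optimal value of SPFL is unknown.* The convergence theorem of [1] concerns gradient norms of the objective for given masks. It does not say how small the objective can be when the clients need different models.

*Lower bounds for pruning do not cover trained weights.* The usual arguments [8], [10] count the subnetworks of a network chosen before its target. In SPFL the weights depend on all $K$ targets, and a real weight can hold unlimited information.

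In this work, we find the optimal value to first order in the exponent, in a teacher–student model of bounded depth. There are two natural benchmarks. Storing every personal weight separately costs $KP$ weights. Encoding all of them in masks, at $H(\rho)$ bits per entry, costs $Pb/H(\rho)$ weights. We prove that the optimal size $N^*$ satisfies
$$\frac{1+o(1)}{N^*}=\frac1{KP}+\frac{H(\rho)}{Pb}.$$
Thus the capacities of weights and masks add, although both occupy the same edges. Our contributions are as follows.

- We prove a lower bound on the SPFL objective for identifiable teachers. It allows the real weights, the masks and the architecture, of given size and depth, to depend on the clients.
- We give a construction, LatMask, that matches the bound, including its leading constant, for every fixed teacher and density as $K,b\to\infty$.
- We deduce the best loss of a bounded-depth global model with $\nu KP$ weights, for fixed $0<\nu<1$. It is exponentially small in $K$, with an explicit exponent. With masks fixed in advance it is at best polynomially small.
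- We show that high precision is unnecessary for wide linear layers when $K=\Theta(b)$, and that our depth condition is optimal up to a logarithmic factor when $K=b$.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents the construction and the main theorems. Section 5 varies their hypotheses, and Section 6 concludes. The proofs of the theorems are in the appendices.

## 2 Related Works

### 2.1 Personalized Federated Learning

Three lines of work are relevant.

Firstly, personalization by masks appears in LotteryFL [2] and FedSpa [1]. Piggyback [3] learns one mask per task over a frozen network.

Secondly, lower bounds for personalized learning are known for communication and oracle calls [4] and for statistical error [5]. They do not concern the size of a masked model.

Thirdly, Dittrich, Potocki and Grohs [6] compare the description lengths of joint and separate models for tasks with a common hard feature. Their lower bounds for networks assume quantized weights.

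### 2.2 Sparse Deep Neural Networks

The closest results concern strong lottery tickets. Malach et al. [7] approximate a target by pruning a random network, replacing each target weight by a small subnetwork. We use the same edge-by-edge strategy. Pensia et al. [8] and Orseau et al. [9] reduce the overhead to logarithmic in the inverse error, and [8] gives a counting lower bound. Natale et al. [10] prescribe the density and obtain the factor $1/H(\rho)$ in both upper and lower bounds. Kumar and Natale [11] unify the quantized and continuous settings. Xiong et al. [12] allow the random weights to be perturbed for a single target.

### 2.3 Discussion on jointly chosen weights and masks

For a fixed teacher, these results and separate storage give $O(P\min\{K,b\})$ weights, if the density is not prescribed. We go further in three ways. (**i**) Our lower bound covers weights fitted to all the targets. (**ii**) We identify the leading constant at every fixed density. (**iii**) When $K=\Theta(b)$, our construction is smaller by a constant factor than both separate storage and the counting limit for frozen weights.

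Several tools are borrowed. The lower bound uses Warren's theorem [13], [14] layer by layer, as in Bartlett, Maiorov and Meir [15]. Lemma 1 adapts the subset-sum argument of Erdős and Rényi [16]. Lemma 2 is a form of Schmidt's going-up argument [17]. Theorem 5 uses bit extraction [15], in the spirit of Vardi, Yehudai and Shamir [18]. The main new step is Lemma 4, which obtains both capacities from one set of edges.

## 3 Problem Formulation

Logarithms are to base 2, and $K,b$ are positive integers. We fix $\rho\in(0,1)$ and write
$$H=-\rho\log\rho-(1-\rho)\log(1-\rho),\qquad n=\frac{Kb}{KH+b}.$$

**Networks.** An *architecture* is a finite directed acyclic graph without parallel edges. Its sources are the input coordinates and the constant 1. Every other node applies the ReLU or the identity to a weighted sum of its predecessors. One node is the output. Each edge has its own weight, so biases count as weights. The *size* $N$ is the number of edges, and the *depth* is the length of a longest path. We write $A(\boldsymbol x;\boldsymbol w)$ for the output.

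**Clients.** The *teacher* $h(\boldsymbol x;\boldsymbol\theta)$ is a fixed network of depth $L_0$. Of its edges, $P$ carry personal weights $\boldsymbol\theta\in[-1,1]^P$, and the rest carry fixed common weights. Client $k$ draws $\boldsymbol x$ from a compactly supported distribution $\mu$ and has the label $h(\boldsymbol x;\boldsymbol\theta_k)$.

**Sparse PFL problem.** We take problem (P2) of [1] with squared loss, and optimize the masks as well:
$$\text{(P)}\qquad \inf_{\boldsymbol w\in\mathbb R^N,\ \boldsymbol m_k\in\{0,1\}^N}\ f,\qquad f=\frac1K\sum_{k=1}^K\mathbb E_{\boldsymbol x\sim\mu}\big(A(\boldsymbol x;\boldsymbol m_k\odot\boldsymbol w)-h(\boldsymbol x;\boldsymbol\theta_k)\big)^2 .$$
A mask has *density* $\rho$ if it has exactly $\lfloor\rho N\rfloor$ ones.

**Capacity problem.** Let $N^*(K,b,L)$ be the least size of an architecture of depth at most $L$ with the following property: for all $\boldsymbol\theta_1,\dots,\boldsymbol\theta_K\in[-1,1]^P$, some weights and some masks of density $\rho$ give $f<4^{-b}$.

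## 4 LatMask: an asymptotically optimal representation for SPFL

LatMask replaces each personal edge of the teacher by a linear network with one input and one output. Under a mask, this network multiplies its input by a number, which we call its *gain*.

### 4.1 Global Model for LatMask

The linear network is fully connected, has no biases, and has layer widths
$$1,\quad g,\quad T+1,\quad T,\quad T,\quad T+1,\quad g,\quad 1 .$$
Its left half consists of the input, then $g$ *ports*, then $T$ *cells* and one *reference node*, and then $T$ *relays*. The weights depend on integers $a_1,\dots,a_g$, a base $B$, and a small $\eta>0$.

- The edge from port $i$ to cell $t$ has weight $a_i+\eta\psi_{t,i}$. We call the real number $\psi_{t,i}$ its *payload*.
- The edge from port $i$ to the reference node has weight $-a_i$.
- All other edges of the left half have weight 1.

The right half is the mirror image, with its own payloads. The middle edge from left relay $t$ to right relay $t'$ has weight $B^{t+t'}/\eta$.

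A mask can use a cell in two ways. By keeping a subset of its ports, it produces a subset sum of the $a_i$, up to $O(\eta)$. We use this sum as a base-$B$ digit. By keeping one port and adding the reference node, it produces exactly $\eta\psi_{t,i}$. The middle edges multiply payloads from either half by digits from the other.

### 4.2 Lattice-based Mask Construction

If a client stored its value in a payload of its own, its mask would be wasted. We therefore let a group of $c$ clients share $r\le c$ payloads.

**Algorithm 1** LatMask for one personal edge

1. Round the $K$ values to multiples of $2^{-b}$.
2. Split the clients into groups, and reserve a few payloads for each group.
3. Write each group's vector of values as $\sum_j\alpha_j\boldsymbol v_j$, with at most $r$ short integer vectors $\boldsymbol v_j$.
4. Store rescaled copies of the real coefficients $\alpha_j$ in the group's payloads.
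5. Let client $k$ read these payloads, and spell the integers $v_{j,k}$ in the remaining cells.
6. Choose $\eta$ sufficiently small.

Here is the accounting, which Lemma 4 makes rigorous. With about $n$ payloads we can afford $r/c\approx n/K$. The vectors $\boldsymbol v_j$ can be chosen so that each client spells about $b(1-r/c)$ bits. A mask supplies about $Hn$ bits. These amounts agree, because
$$b\,(1-n/K)=Hn. \tag{1}$$

### 4.3 Theoretical Analysis

The lower bound needs the personal weights to have independent effects on the labels.

**Assumption 1** (Local identifiability). There are $\boldsymbol\theta^\circ\in(-1,1)^P$ and $\boldsymbol x_1,\dots,\boldsymbol x_P\in\operatorname{supp}\mu$ such that $\nabla_{\boldsymbol\theta}h$ exists and is continuous in $(\boldsymbol x,\boldsymbol\theta)$ near each $(\boldsymbol x_i,\boldsymbol\theta^\circ)$, and the vectors $\nabla_{\boldsymbol\theta}h(\boldsymbol x_i;\boldsymbol\theta^\circ)$ are linearly independent.

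For example, this holds for linear regression with a nonsingular second-moment matrix. It also holds for a personal linear last layer whose features are linearly independent on $\operatorname{supp}\mu$.

**Theorem 1** (Capacity of SPFL). *Fix $h,\mu,\rho$ and suppose Assumption 1 holds. If $\min\{K,b\}\to\infty$, $L\ge7L_0$ and $L\log(2KL)=o(K+b)$, then*
$$N^*(K,b,L)=(1+o(1))\,Pn=(1+o(1))\frac{KPb}{KH+b}.$$

It follows from two quantitative statements.

**Theorem 2** (Lower bound). *Under Assumption 1, there are a constant $C\ge1$ and a cube $Q\subset[-1,1]^P$, depending only on $h$ and $\mu$, with the following property. For each client, fix in advance a family of at most $2^\beta$ masks in $\{0,1\}^N$, where $\beta\ge0$. Suppose that*
$$K\beta+N\big(b+CL\log(2KL)\big)\le KP\,(b-C). \tag{2}$$
*Draw the $\boldsymbol\theta_k$ independently and uniformly from $Q$. With probability at least $1-2^{-K}$, we have $f\ge4^{-b}$ for all architectures of size $N$ and depth at most $L$, all real weights, and all masks from these families.*

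**Theorem 3** (Upper bound). *There is a constant $C'$, depending only on $h,\mu,\rho$, with the following property. Let $\min\{K,b\}\ge C'$ and $N\ge(1+C'n^{-1/5})Pn$. Then some architecture of size $N$ and depth at most $7L_0$ has, for all $\boldsymbol\theta_1,\dots,\boldsymbol\theta_K\in[-1,1]^P$, weights and masks of density $\rho$ with*
$$\max_k\ \sup_{\boldsymbol x\in\operatorname{supp}\mu}\big|A(\boldsymbol x;\boldsymbol m_k\odot\boldsymbol w)-h(\boldsymbol x;\boldsymbol\theta_k)\big|<2^{-b}.$$

*Remark.* The lower bound concerns the average error for random clients, while the upper bound concerns the largest error for arbitrary clients. Also,
$$\tfrac12\min\{KP,\,Pb/H\}\le Pn\le\min\{KP,\,Pb/H\}.$$
In the setting of Theorem 1, joint optimization therefore saves asymptotically at most a factor of two over the better benchmark. It saves exactly that factor when $b\sim KH$.

## 5 Ablation Study

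We now vary the ingredients of Theorem 1. In the two corollaries, Assumption 1 holds and $h,\mu,\rho$ and $L\ge7L_0$ are fixed.

**Searched masks vs. static masks.**

**Corollary 1.** *Fix $\nu\in(0,1)$, let $N=\lfloor\nu KP\rfloor$, and let $K\to\infty$. Over architectures of size $N$ and depth at most $L$, the best worst-case value of (P) with masks of density $\rho$ is*
$$2^{-(2+o(1))\,KH\nu/(1-\nu)}.$$
*If the masks are fixed in advance, it is at least $K^{-O(1)}$.*

*Proof.* Put $b_0=KH\nu/(1-\nu)$ and fix $\gamma\in(0,1)$. For large $K$, Theorem 3 applies with $b=\lfloor(1-\gamma)b_0\rfloor$. Condition (2) holds with $b=\lceil(1+\gamma)b_0\rceil$ and $\beta=NH+O(1)$ (Fact 1). With $\beta=0$, it already holds for some $b=O(\log K)$. ∎

The second statement covers the random static masks of [1], even if each client receives a different one. The exponent in the first is largest at density $1/2$.

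**Impact of sparsity.** One might hope to keep the local models tiny and still share weights. At high accuracy this is impossible.

**Corollary 2.** *Let $\gamma\in(0,1)$. Suppose that an architecture of depth at most $L$ and size $N\le(1-\gamma)KP$ attains $f<4^{-b}$ for all clients' parameters, using masks with at most $s$ ones. Then*
$$s\ \ge\ P\,\frac{\gamma b-2CL\log(2KL)}{\log(KP+1)}.$$

*Proof.* There are at most $(N+1)^s$ such masks. Hence (2) must fail for $\beta=s\log(KP+1)$. Rearranging gives the claim. ∎

When $\gamma$ is fixed and $b/\log(2K)\to\infty$, the budget $s$ of the sparse local models must thus far exceed the size of the dense teacher.

**Real weights vs. short weights.** LatMask hides payloads at a tiny scale and then amplifies them. For wide layers, a different construction avoids this.

**Theorem 4.** *Fix $\rho$, and let $b\to\infty$, $K=\Theta(b)$ and $p/\sqrt b\to\infty$. There is a linear network of depth 4, with one input, $p$ outputs and $(1+o(1))pn$ edges, that has the following property. Any $K$ vectors in $(2^{-b}\mathbb Z\cap[0,1))^p$ are exactly its gain vectors under $K$ masks of density $\rho$, for some weights in $2^{-b}\mathbb Z$ of absolute value $O(b)$. Every architecture with this property has at least $(1-o(1))pn$ edges.*

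One copy per input coordinate represents a whole weight matrix.

**Impact of depth.**

**Theorem 5.** *Let $P=t^2$, let $h(\boldsymbol x;\boldsymbol\theta)=\langle\boldsymbol\theta,\boldsymbol x\rangle$, and let $\mu$ be uniform on the standard basis of $\mathbb R^P$. There is a constant $C_\rho$, depending only on $\rho$, such that $N^*(b,b,L)\le C_\rho tb$ whenever $b\ge t$ and $L\ge C_\rho tb$.*

This teacher satisfies Assumption 1, and $Pn=t^2b/(1+H)$. For a large fixed $t$, the law therefore fails at depth $O(K+b)$. By Theorem 1 it holds for $7L_0\le L=o((K+b)/\log K)$.

## 6 Conclusions

For a fixed identifiable teacher and bounded depth, we have found the asymptotically smallest global model for SPFL. No mask search or aggregation rule can improve on its size, and LatMask attains it. The construction knows the clients' parameters, and its error term decays slowly, so we do not propose it as a training method. It remains open whether an algorithm such as FedSpa can approach this limit. We also do not know whether plain subset sums suffice: can any $K$ numbers in $[-1,1]$ be approximated within $2^{-b}$ by subset sums of $(1+o(1))Kb/(K+b)$ reals? Exact representation by subset sums was studied by Moulton [19].

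## Appendix A: Missing Proofs of Theorems 1–3

### A.1 Notations and Facts

Implied constants may depend on $h,\mu,\rho$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. We use $\frac12\min\{K,b\}\le n<\min\{K,b/H\}$.

**Fact 1** (Entropy). $NH-O(\log 2N)\le\log\binom N{\lfloor\rho N\rfloor}\le NH+O(1)$.

**Fact 2** (Sign patterns [13], [14]). If $m\ge N$ and $L\ge1$, then $m$ real polynomials of degree at most $L$ in $N$ variables take at most $(8eLm/N)^N$ sign vectors in $\{-,0,+\}^m$.

**Fact 3** (Minkowski's second theorem [20]). A lattice of rank $j$ and covolume $\Delta$ contains $j$ linearly independent vectors whose norms have product at most $j^{j/2}\Delta$. In particular, it contains a nonzero vector of norm at most $\sqrt j\,\Delta^{1/j}$.

**Fact 4** (Projection [20]). Let $V\subset\mathbb R^c$ be a rational subspace, and let $\Delta(V)$ be the covolume of $V\cap\mathbb Z^c$. The orthogonal projection of $\mathbb Z^c$ onto $V^\perp$ is a full-rank lattice in $V^\perp$ of covolume $1/\Delta(V)$.

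**Fact 5** (Volume). A ball of radius $\tau\sqrt M$ in $\mathbb R^M$ has volume at most $(\tau\sqrt{2\pi e})^M$.

### A.2 Auxiliary Lemmas

**Lemma 1** (Digits of prescribed density). *Let $B\ge2$ and $\binom gs\ge B$. For $u_1,\dots,u_g\in\{0,\dots,B-1\}$, let $\varphi$ be the fraction of residues modulo $B$ that are sums over $s$-element sets of indices.*

*(a) If the $u_i$ are independent and uniform, then $\mathbb E[1/\varphi]\le2$.*

*(b) For any $u_i$, one can append $g'=O(\log(g/\varphi))$ integers, of absolute value $O((g+g')B)$, so that every integer in $[-B,B]$ is the sum of exactly $s$ original terms and some appended terms.*

*Proof.* (a) Put $Z=\binom gs$. Let $X$ count the ordered pairs of $s$-sets with congruent sums. For two distinct sets, the difference of the sums contains some $u_i$ with coefficient $\pm1$, so it is uniform modulo $B$. Hence $\mathbb EX\le Z+Z^2/B\le2Z^2/B$. Cauchy–Schwarz gives $X\ge Z^2/(\varphi B)$, and (a) follows.

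(b) Let $E$ be the set of residues not yet represented. Appending $u\in\{0,\dots,B-1\}$ replaces $E$ by $E\cap(E+u)$. The average size of this set over $u$ is $|E|^2/B$. After $j$ best choices, the missing fraction is therefore at most $(1-\varphi)^{2^j}$. This is below $1/B$ once $2^j>(\ln B)/\varphi$. Since $B\le2^g$, some $j=O(\log(g/\varphi))$ suffices.

Each integer $v\in[-B,B]$ is now congruent to an available sum $v'\in[0,(g+j)B)$. Thus $v-v'=qB$ with $-(g+j+1)\le q\le1$. To represent this difference, append $B$ and the numbers $-2^iB$ for $0\le i\le\lceil\log(g+j+1)\rceil$. ∎

**Lemma 2** (Short spanning vectors). *Let $2\le r\le c$ and $\boldsymbol z\in\mathbb Z^c\setminus\{0\}$. Then $\boldsymbol z$ lies in the real span of nonzero vectors $\boldsymbol v_1,\dots,\boldsymbol v_r\in\mathbb Z^c$ with*
$$\sum_{j=1}^r\log\|\boldsymbol v_j\|\le\frac{c-r}{c-1}\log\|\boldsymbol z\|+r\log c.$$

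*Proof.* Put $V_1=\mathbb R\boldsymbol z$, so that $\Delta(V_1)\le\|\boldsymbol z\|$. Suppose that $V_j$ is rational of dimension $j<r$. By Facts 3 and 4, some integer vector has a nonzero projection onto $V_j^\perp$ of norm at most $\sqrt c\,\Delta(V_j)^{-1/(c-j)}$. Adjoin it to obtain $V_{j+1}$.

This vector and $V_j\cap\mathbb Z^c$ generate a sublattice of $V_{j+1}\cap\mathbb Z^c$. Its covolume is $\Delta(V_j)$ times the norm of the projection. Hence
$$\log\Delta(V_{j+1})\le\frac{c-j-1}{c-j}\log\Delta(V_j)+\frac12\log c .$$
By induction, $\log\Delta(V_r)\le\frac{c-r}{c-1}\log\|\boldsymbol z\|+\frac{r-1}2\log c$. Now apply Fact 3 to $V_r\cap\mathbb Z^c$. ∎

### A.3 Key Lemmas

**Lemma 3** (Counting outputs). *Fix an architecture of size $N$ and depth at most $L$. Fix $M$ pairs of a mask and an input, and let $\Phi_1(\boldsymbol w),\dots,\Phi_M(\boldsymbol w)$ be the corresponding outputs. For any thresholds $t_1,\dots,t_J$, the array $(\operatorname{sign}(\Phi_i(\boldsymbol w)-t_j))_{i,j}$ takes at most $(8eLM)^{N(L+1)}J^N$ values over $\boldsymbol w\in\mathbb R^N$.*

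*Proof.* The *level* of a node is the length of a longest path ending there. Suppose that $\mathbb R^N$ is partitioned so that, on each part and for each of the $M$ pairs, every node of level below $\ell$ agrees with a polynomial in $\boldsymbol w$ of degree below $\ell$. For $\ell=1$, one part suffices.

On each part, the weighted sums at level $\ell$ are at most $MN$ polynomials of degree at most $\ell$. By Fact 2, their signs split the part into at most $(8eLM)^N$ pieces. On each piece the nodes of level $\ell$ agree with polynomials of degree at most $\ell$.

After $L$ steps there are at most $(8eLM)^{NL}$ parts. On each, apply Fact 2 to the polynomials $\Phi_i-t_j$, with $m=MJN$. This gives a further factor $(8eLMJ)^N$. ∎

**Lemma 4** (One personal edge). *Let $n$ be sufficiently large and put $\delta=n^{-1/5}$. For suitable $g$ and $T$, the network of Section 4.1 has $(1+O(\delta))n$ edges and the following property. For all $\theta_1,\dots,\theta_K\in[-1,1]$, there are weights and $K$ masks, each with $(\rho+O(\delta))n$ ones, such that the $k$-th gain is within $2^{-b}$ of $\theta_k$.*

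*Proof.* **Choosing the parameters.** Set
$$r=2\lceil1/\delta\rceil,\quad R=\frac r2+2,\quad T=R^2,\quad D=T-R,$$
$$g_0=\Big\lceil\frac{(1+6\delta)n}{2T}\Big\rceil,\qquad B=\binom{g_0}{\lfloor\rho g_0\rfloor}.$$
Then $T=\Theta(\delta^{-2})$ and $g_0=\Theta(\delta^{-3})$. By Lemma 1(a), some list of $g_0$ residues has $\varphi\ge1/2$. Lemma 1(b) extends it to $a_1,\dots,a_g$ with $g=g_0+O(\log g_0)$. Every integer in $[-B,B]$ is then a sum of $\rho g+O(\log g)$ of these terms.

The network has $2gT+O(g+T^2)=(1+O(\delta))n$ edges. For large $n$ we also have
$$gR\ \ge\ \frac{(1+6\delta)n}{r+4}\ \ge\ \frac n{r-1}+1, \tag{3}$$
$$(2D-r)\log B\ \ge\ 2T(1-2\delta)\cdot(1-\delta)Hg_0\ \ge\ (1+2\delta)Hn. \tag{4}$$
In (3) we used $5/(r-1)\le5\delta$ and $(r+4)/n\le\delta$. In (4) we used $2D-r\ge2T-4R$ and Fact 1.

**Forming the groups.** Let $z_k$ be an integer nearest to $2^b\theta_k$. We split the clients into at most $gR$ groups. For each group, with vector $\boldsymbol z=(z_k)$, we find at most $r$ nonzero integer vectors $\boldsymbol v_j$ and reals $\alpha_j$ such that
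$$2^{-b}\boldsymbol z=\sum_j\alpha_j\boldsymbol v_j,\qquad\sum_j\log\|\boldsymbol v_j\|_\infty\le(1+2\delta)Hn. \tag{5}$$
If $\boldsymbol z=0$, one standard basis vector with coefficient zero will do. Otherwise there are two cases.

If $K>b^2$, use a single group and the single vector $\boldsymbol v_1=\boldsymbol z$. By (1), $\log\|\boldsymbol z\|_\infty\le b=Hn+bn/K\le Hn+1/H$. This gives (5).

If $K\le b^2$, use groups of size $c=1+\lfloor(r-1)K/n\rfloor\ge r$, and pad the last one with zeros. There are at most $n/(r-1)+1\le gR$ groups, by (3). Moreover,
$$\frac{c-r}{c-1}=1-\frac{r-1}{c-1}\le1-\frac nK .$$
Since $K/n=1+KH/b\le1+\min\{K,b\}\le1+2n$, we have $\log c=O(\log n)$. Also $\|\boldsymbol z\|\le2^b\sqrt c$. Lemma 2 and (1) now bound the sum in (5) by $Hn+O(r\log n)$. This suffices, because $r\log n=o(\delta n)$.

**Expanding in digits.** Fix a group, and put $\ell_j=1+\lfloor\log\|\boldsymbol v_j\|_\infty/\log B\rfloor$. By (4) and (5), $\sum_j\ell_j\le2D$. Increase $\ell_1$ until equality holds. For each client $k$ of the group, write
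$$v_{j,k}=\sum_{q=0}^{\ell_j-1}d_{j,k,q}B^q,\qquad d_{j,k,q}\in\mathbb Z,\quad|d_{j,k,q}|<B .$$
The $2D$ *positions* $(j,q)$ are the same for all clients of the group.

**Placing the digits.** Partition $\{1,\dots,T\}$ into $R$ intervals of length $R$, called *windows*. Give each group its own pair $(i,W)$ of a port index and a window. There are $gR$ such pairs, so this is possible. On each side of the network, $D$ cells lie outside $W$.

Arrange the group's $2D$ positions around a circle in lexicographic order, and mark those with $q=0$. There are at most $r$ marks. Rotating a half-circle by one position changes its number of marks by at most one. After $D$ rotations it becomes its own complement. As $r$ is even, some half-circle and its complement each contain at most $r/2$ marks.

Assign one half, in order, to the left cells outside $W$. Assign the other half in the same way on the right. Cut each of the two sequences before every mark, and at the place where it jumps over $W$. This leaves at most $r/2+2=R$ *pieces* on each side.

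Within a piece, $j$ is constant, and cell $t$ holds position $(j,t+\sigma)$ for a constant $\sigma$. Give each piece its own cell $t^*\in W$ on the opposite side. On that side, set
$$\psi_{t^*,i}=\alpha_jB^{\sigma-t^*}.$$
Different groups have different pairs $(i,W)$, so no payload is set twice. Set all remaining payloads to zero. No payload depends on $\eta$.

**Choosing the masks.** Let client $k$ belong to the group with pair $(i,W)$. On each side, its mask keeps exactly the following edges:

- all edges joining the ports to the input, or on the right to the output;
- the edge joining cell $t$ to relay $t$, for every $t$;
- the edges joining the reference node to port $i$ and to the relays in $W$;
- the edge joining cell $t$ to port $i$, for $t\in W$;
- for a cell $t\notin W$ holding $(j,q)$, the edges to $\rho g+O(\log g)$ ports whose numbers $a_{i'}$ sum to $d_{j,k,q}$.

In the middle it keeps, for each piece, the edges joining the relays of that piece to the opposite relay $t^*$. The number of ones is
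$$2D\big(\rho g+O(\log g)\big)+O(g+T)=(\rho+O(\delta))n.$$

**Putting together.** Let $\lambda_t$ be the gain from the input to left relay $t$. Let $\lambda'_{t'}$ be the gain from right relay $t'$ to the output. The total gain is the sum of $\eta^{-1}B^{t+t'}\lambda_t\lambda'_{t'}$ over the middle edges that are kept.

On either side, a relay $t^*\in W$ has gain exactly $\eta\psi_{t^*,i}$. The gain of a relay outside $W$ tends to its digit as $\eta\to0$. The contribution of a piece therefore tends to
$$\sum_{t\text{ in the piece}}B^{t+t^*}\alpha_jB^{\sigma-t^*}d_{j,k,t+\sigma}=\alpha_j\sum_{(j,q)\text{ in the piece}}d_{j,k,q}B^q .$$
The pieces partition the positions. Hence the total gain tends to $\sum_j\alpha_jv_{j,k}=2^{-b}z_k$, which is within $2^{-b-1}$ of $\theta_k$. There are finitely many clients, so one sufficiently small $\eta$ serves them all. ∎

### A.4 Formal Proof

**Proof of Theorem 2.** Put $M=KP$. Condition (2) implies $N\le M$.

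*Choosing probe inputs.* Let $G_0$ be the invertible matrix with rows $\nabla_{\boldsymbol\theta}h(\boldsymbol x_i;\boldsymbol\theta^\circ)$. By continuity, there are a cube $Q$ around $\boldsymbol\theta^\circ$ and bounded open neighborhoods $U_i$ of $\boldsymbol x_i$ with the following property. For all $\boldsymbol x'=(\boldsymbol x_i')\in\prod_iU_i$, the Jacobian $G$ of the map $\boldsymbol\theta\mapsto(h(\boldsymbol x'_i;\boldsymbol\theta))_{i\le P}$ satisfies $\|G_0^{-1}G-I\|\le1/2$ on $Q$.

As $Q$ is convex, this map is injective on $Q$, and $|\det G|\ge2^{-P}|\det G_0|$. For fixed $\boldsymbol x'$, the random label vector
$$\boldsymbol y=\big(h(\boldsymbol x'_i;\boldsymbol\theta_k)\big)_{k,i}\in\mathbb R^M$$
therefore has density at most $\Gamma^M$ and lies in $[-Y,Y]^M$. The constants $\Gamma$ and $Y$ do not depend on $\boldsymbol x'$ or $K$. Put $\kappa=\min_i\mu(U_i)>0$ and $\tau=2^{-b}\sqrt{2/\kappa}$.

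*Bounding the chance of fitting the probes.* Fix $\boldsymbol x'$. Let $\mathcal E(\boldsymbol x')$ be the event that some allowed architecture, weights and masks give
$$\|\boldsymbol\Phi-\boldsymbol y\|<\tau\sqrt M,\qquad\text{where }\boldsymbol\Phi=\big(A(\boldsymbol x'_i;\boldsymbol m_k\odot\boldsymbol w)\big)_{k,i}.$$

An architecture has at most $N$ nodes besides its sources. Listing its edges in order, its activations and its output shows that there are at most $2^{O(N\log 2N)}\le2^{O(N\log2K)}$ architectures. There are at most $2^{K\beta}$ tuples of masks.

For each choice, apply Lemma 3 with the multiples of $\tau$ in $[-Y,Y]$ as thresholds. Their number is $J\le2^{b+O(1)}$. Clipping $\boldsymbol\Phi$ to $[-Y,Y]^M$ does not increase its distance from $\boldsymbol y$. The sign array determines the clipped vector to within $\tau$ in each coordinate. So on $\mathcal E(\boldsymbol x')$, the vector $\boldsymbol y$ lies in a fixed union of balls of radius $2\tau\sqrt M$, with one ball per architecture, mask tuple and sign array.

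By Fact 5, there is a constant $C_1$, depending only on $h$ and $\mu$, such that
$$\log\Pr[\mathcal E(\boldsymbol x')]\le K\beta+N\big(b+C_1L\log(2KL)\big)-M(b-C_1).$$
Take $C=C_1+2$. Then (2) gives $\Pr[\mathcal E(\boldsymbol x')]\le2^{-2M}\le2^{-K-1}$.

*Passing to the population loss.* Let $\mathcal E$ be the event that some allowed choice has $f<4^{-b}$. Draw each $\boldsymbol x'_i$ from $\mu$ conditioned on $U_i$, independently of the clients. For clients in $\mathcal E$ and a choice witnessing this,
$$\mathbb E_{\boldsymbol x'}\|\boldsymbol\Phi-\boldsymbol y\|^2\le Mf/\kappa<M\tau^2/2 .$$
By Markov's inequality, $\mathcal E(\boldsymbol x')$ then holds with probability at least $1/2$ over $\boldsymbol x'$. Both events are unions of relatively open sets in the clients' parameters and the probes, so they are measurable. Fubini's theorem gives
$$\Pr[\mathcal E]\le2\sup_{\boldsymbol x'}\Pr[\mathcal E(\boldsymbol x')]\le2^{-K}.\qquad∎$$

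**Proof of Theorem 3.** On $\operatorname{supp}\mu\times[-2,2]^P$, the teacher is Lipschitz in $\boldsymbol\theta$ for the maximum norm, with some constant $\Lambda$. Apply Lemma 4 to each personal edge, with $b+\lceil\log(1+\Lambda)\rceil$ in place of $b$. This changes $n$ by a factor $1+O(1/b)=1+O(\delta)$.

Replace the edge by the resulting linear network. Its input is the tail of the edge, and its last layer feeds the weighted sum at the head. Keep all common edges active. The depth is at most $7L_0$, and every client has uniform error below $2^{-b}$.

Each mask now has $(\rho+O(\delta))Pn$ ones and $(1-\rho+O(\delta))Pn$ zeros. If $C'$ is large enough, these counts are at most $\lfloor\rho N\rfloor$ and $N-\lfloor\rho N\rfloor$, respectively. Pad the network to size $N$ with edges from a source to new, unused nodes. Each client then activates as many of these edges as it needs to have exactly $\lfloor\rho N\rfloor$ ones. ∎

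**Proof of Theorem 1.** Theorem 3 gives $N^*\le(1+o(1))Pn$. By Theorem 2 and Fact 1, condition (2) must fail for $N=N^*$ and $\beta=N^*H+O(1)$. Hence
$$N^*\ge\frac{KP\,(b-O(1))}{KH+b+CL\log(2KL)}=(1-o(1))Pn.\qquad∎$$

## Appendix B: Missing Proofs of Theorems 4 and 5

### B.1 Proof of Theorem 4

Put $B=2^b$, $g=\lceil\sqrt b\rceil$ and $J=\lceil K/g\rceil$. Let $S$ be the least integer with $\binom{gS}{\lfloor\rho gS\rfloor}\ge B$. By Fact 1, $gS=b/H+O(\sqrt b)$. Index the clients by pairs $(j,i)$ with $j\le J$ and $i\le g$, adding dummy clients if necessary.

**Building one block.** A block has $S$ *direct* outputs and $J-1$ *summed* outputs. Let $z_{j,i,t}/B$ be the target of client $(j,i)$ at direct output $t$. For offsets $\xi_{i,t}\in\{0,\dots,B-1\}$, put
$$u_{j,i,t}=(z_{j,i,t}+\xi_{i,t})\bmod B .$$
If the offsets are independent and uniform, then for each $j$ so are the $gS$ numbers $u_{j,i,t}$. Lemma 1(a), with $s=\lfloor\rho gS\rfloor$, gives $\mathbb E\sum_j1/\varphi_j\le2J$. Fix offsets for which every $\varphi_j\ge1/(2J)$. Lemma 1(b) completes each of the $J$ lists with $O(\log b)$ integers of absolute value $O(bB)$.

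The block has ports $i$, cells $(j,t)$ and *banks* $j$. Its edges are as follows.

| Edge | Weight |
|---|---|
| input to each port and each direct output | $1$ |
| port $i$ to cell $(j,t)$ | $u_{j,i,t}/B$ |
| port $i$ to direct output $t$ | $-\xi_{i,t}/B$ |
| cell $(j,t)$ to bank $j$ and to direct output $t$ | $1$ |
| bank $j$ to summed outputs $j-1$ and $j$, where they exist | $1$ |

For each integer $a$ appended to list $j$, add a two-edge path from the input to bank $j$, with weights $1$ and $a/B$. We allot a fixed number $O(\log b)$ of these paths to each bank, so the architecture does not depend on the targets.

**Choosing the masks.** Client $(j,i)$ keeps the edges into the ports. It connects each cell $(j,t)$ only to port $i$ and direct output $t$. It keeps the edge from port $i$ to that output. It also keeps the edge from the input to that output exactly when $z_{j,i,t}+\xi_{i,t}\ge B$. The gain there is $z_{j,i,t}/B$.

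The client connects all other cells to their banks. It routes these $J-1$ banks, in order, to the summed outputs. By Lemma 1(b), each bank produces its target using $\lfloor\rho gS\rfloor$ port-to-cell edges and some of the extra paths.

**Counting the edges.** The block has $JgS+O(b)=(1+o(1))KS$ edges, of which a fraction $\rho+o(1)$ are active. It has $S+J-1=\Theta(\sqrt b)$ outputs. The number of edges per output is
$$(1+o(1))\frac{K\,gS}{gS+K}=(1+o(1))\,n .$$
Use $\lceil p/(S+J-1)\rceil$ blocks, and pad to density $\rho$ as in Theorem 3. Since $p/\sqrt b\to\infty$, the size is $(1+o(1))pn$.

Conversely, an architecture of size $N$ has $2^{N(b+O(\log b))}$ allowed weight vectors and at most $2^{K(NH+O(1))}$ mask tuples. It must realize $2^{Kpb}$ tuples of targets. Hence $N\ge(1-o(1))pn$. ∎

### B.2 Proof of Theorem 5

Index the input coordinates by $(i,j)\in\{1,\dots,t\}^2$. On a standard basis vector, the sums $\mathrm{row}_i=\sum_jx_{ij}$ and $\mathrm{col}_j=\sum_ix_{ij}$ indicate its row and column. Computing them takes $2t^2$ edges.

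Let $\Psi$ be the $(b+2)$-fold iterate of the tent map $u\mapsto2u-4\operatorname{ReLU}(u-\frac12)$ on $[0,1]$. It maps every closed dyadic interval of length $2^{-b-2}$ onto $[0,1]$. Taking preimages from $j=t$ down to $j=1$, we find $w_{k,i}\in[0,1]$ such that
$$\Big|\Psi^{j-1}(w_{k,i})-\frac{1+\theta_{k,ij}}2\Big|\le2^{-b-2}\qquad\text{for all }j\le t.$$

For each client $k$, create a node computing $\sum_iw_{k,i}\,\mathrm{row}_i$. Join these $K$ nodes to a common node $u$ by edges of weight 1. The mask of client $k$ removes the other $K-1$ of these edges and keeps everything else. The output is
$$-1+2\sum_{j=1}^t\operatorname{ReLU}\big(\Psi^{j-1}(u)+\mathrm{col}_j-1\big).$$
On the basis vector $(i,j)$ we have $u=w_{k,i}$, and only the $j$-th term can be nonzero. The error is therefore at most $2^{-b-1}$.

One chain of $O(tb)$ tent maps computes all the iterates. Since $K=b\ge t$, the size is $N_0=O(t^2+tK+tb)=O(tb)$ and the depth is $O(tb)$, with absolute constants. Padding to size $\lceil N_0/\min\{\rho,1-\rho\}\rceil$ allows masks of density $\rho$. ∎
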